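# THE QUADRATIC NORMS IN WHICH PARTIAL LEAST SQUARES SHRINKS

Claude

*Autonomous unpublished manuscript*

> For regression with one response, we find all quadratic norms in which the partial least squares estimate is never longer than the ordinary least squares estimate. For a given design and step the criterion is finite. Among norms defined by a function $f$ of the cross-product matrix, those that work for all designs and steps are described by a Laplace transform with a tail condition. If $f(\lambda)/\lambda$ is monotone or vanishes at infinity, we also decide exactly when the length is always nondecreasing in the number of steps.

*AMS 2020 subject classifications.* Primary 62J07; secondary 65F10, 44A10.

*Key words and phrases.* Biased estimation, complete monotonicity, conjugate gradients, orthogonal polynomials, partial least squares, shrinkage.

## 1. Introduction.

Partial least squares deals with collinear predictors by regressing the response on a few linear combinations of them, chosen with the help of the response itself. Its usual description as a shrinkage method rests on a theorem of Goutis (1996) and de Jong (1995): the estimate $\hat{\boldsymbol\beta}_a$ after $a$ steps has Euclidean length at most that of the least squares estimate $\hat{\boldsymbol\beta}$. De Jong also showed that this length is nondecreasing in $a$. The same fact was known for conjugate gradients [Steihaug (1983); see Phatak and de Hoog (2002) for the connection]. Along individual principal axes, however, the estimate can expand [Frank and Friedman (1993); Butler and Denham (2000); Lingjærde and Christophersen (2000); Foschi (2025)]. Whether the method shrinks therefore depends on how length is measured.

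Let $\mathbf X$ be the design matrix, and consider the squared lengths $\boldsymbol\beta'f(\mathbf X'\mathbf X)\boldsymbol\beta$. Besides $f=1$, shrinkage and monotonicity hold for $f(\lambda)=\lambda$, since the fitted values are nested projections. They hold for $f(\lambda)=\lambda^{-1}$ and $f(\lambda)=\lambda^{-3}$ by theorems on the iterative solvers MINRES and MinAres, after a change of variables [Fong and Saunders (2012); Montoison, Orban and Saunders (2023)]. Druskin (2008) and Frommer (2009) obtain related monotonicity results from the signs of the entries of functions of tridiagonal matrices. Their technique can be adapted to completely monotone $f(\lambda)/\lambda$, so we regard that case as close to known. None of these results gives a necessary condition on the norm.

Here we give conditions that are necessary and sufficient, for a single response throughout. Fix a design and a step $a$ smaller than the number of distinct positive eigenvalues of $\mathbf X'\mathbf X$. A quadratic norm on the row space of $\mathbf X$ gives shrinkage for every response exactly when its matrix commutes with $\mathbf X'\mathbf X$ and satisfies finitely many explicit linear inequalities. For every commuting norm we also compute the largest possible expansion. Next, a nonnegative function $f$ gives shrinkage for all designs, responses and steps exactly when

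$$
f(\lambda)=\lambda^2\int_{[0,\infty)}e^{-\lambda t}\,dH(t)
\quad\text{and}\quad
\int_{[s,\infty)}e^{-\lambda(t-s)}\,dH(t)\ \ge\ \frac12\int_{[0,\infty)}e^{-\lambda t}\,dH(t)
$$

for some nonnegative measure $H$ and all $s,\lambda>0$. No regularity of $f$ is assumed. If $f(\lambda)/\lambda\to0$ at infinity, the criterion for de Jong's property is the same with $1$ in place of $1/2$. It follows that monotonicity is strictly stronger than shrinkage, and that both extend beyond the completely monotone case.

Section 2 fixes the notation and relates the problem to polynomial extrapolation. The theorems and their proofs are in Section 3, and Section 4 gives examples and limitations.

## 2. Setup and extrapolation.

Let the design matrix have rank $r$. All the estimates lie in its row space, provided that $\hat{\boldsymbol\beta}$ is the least squares solution of minimum length, so only norms on that space matter. As in Goutis (1996), we pass to the canonical form. Thus $\mathbf X$ is an $r\times r$ diagonal matrix with positive diagonal, the response $\mathbf y$ is any vector in $\mathbb R^r$, and $\hat{\boldsymbol\beta}=\mathbf X^{-1}\mathbf y$. Put $\mathbf S=\mathbf X^2$. For $a\ge1$, the fitted vector $\hat{\mathbf y}_a=\mathbf X\hat{\boldsymbol\beta}_a$ is the orthogonal projection of $\mathbf y$ onto the span of $\mathbf S\mathbf y,\dots,\mathbf S^a\mathbf y$ [Helland (1988)].

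Equivalently, $\mathbf y-\hat{\mathbf y}_a=R(\mathbf S)\mathbf y$, where $R$ is any polynomial satisfying

$$
\deg R\le a,\qquad R(0)=1,\qquad \mathbf y'\mathbf S^jR(\mathbf S)\mathbf y=0\quad(j=1,\dots,a).\tag{1}
$$

We call $R$ a residual polynomial [see Blazère, Gamboa and Loubes (2014)]. If $\mathbf y$ has nonzero components in at most $a$ eigenspaces of $\mathbf S$, then $R$ can be chosen to vanish at the corresponding eigenvalues, and $\hat{\mathbf y}_a=\mathbf y$.

For a symmetric nonnegative definite $\mathbf M$, write $\|\boldsymbol\beta\|_{\mathbf M}^2=\boldsymbol\beta'\mathbf M\boldsymbol\beta$; singular $\mathbf M$ are allowed. For $f:(0,\infty)\to[0,\infty)$, write $\|\boldsymbol\beta\|_f^2=\boldsymbol\beta'f(\mathbf S)\boldsymbol\beta$ and

$$
g(\lambda)=f(\lambda)/\lambda,\qquad\text{so that}\qquad \|\hat{\boldsymbol\beta}_a\|_f^2=\hat{\mathbf y}_a'g(\mathbf S)\hat{\mathbf y}_a .
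$$

For distinct positive nodes $\lambda_0,\dots,\lambda_a$, in any order, define

$$
\ell_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i},\qquad
L(\lambda_0,\dots,\lambda_a)=\sum_{i=0}^a\ell_i\,g(\lambda_i).\tag{2}
$$

By Lagrange's formula, $\sum_i\ell_iP(\lambda_i)=P(0)$ for every polynomial $P$ of degree at most $a$. Hence $L$ is the value at zero of the polynomial that interpolates $g$ at the nodes.

The first two lemmas are convenient forms of known facts. The formula in Lemma 1 goes back to Butler and Denham (2000). Reduction to $a+1$ eigenvalues, as in Lemma 2, is used by Greenbaum (1979) and by Foschi (2025), Lemma 3.6.

**LEMMA 1.** *Let $\mathbf v_0,\dots,\mathbf v_a$ be unit eigenvectors of $\mathbf S$ with distinct eigenvalues $\lambda_0,\dots,\lambda_a$. Let $\mathbf y=\sum y_i\mathbf v_i$ with all $y_i\ne0$, and put $\mathbf z=\sum(\ell_i/y_i)\mathbf v_i$ and $\rho=\|\mathbf z\|^{-2}$. Then the residual $\mathbf e=\mathbf y-\hat{\mathbf y}_a$ equals $\rho\mathbf z$. With $\pi_i=\rho\ell_i^2/y_i^2$, its coordinates satisfy*

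$$
y_ie_i=\rho\ell_i,\qquad e_i^2=\rho\pi_i,\qquad y_i^2=\rho\ell_i^2/\pi_i .\tag{3}
$$

*As $\mathbf y$ varies, $(\pi_0,\dots,\pi_a)$ ranges over all probability vectors with positive entries.*

PROOF. We have $\mathbf z'\mathbf S^j\mathbf y=\sum\ell_i\lambda_i^j$, which is $1$ for $j=0$ and $0$ for $1\le j\le a$. The vectors $\mathbf S\mathbf y,\dots,\mathbf S^a\mathbf y$ are linearly independent, by Vandermonde's determinant. They therefore span the orthogonal complement of $\mathbf z$ within the span of the $\mathbf v_i$. So $\mathbf e$ is the projection of $\mathbf y$ onto $\mathbf z$, which is $\rho\mathbf z$, and (3) follows. A prescribed $\boldsymbol\pi$ is obtained from $y_i=\ell_i/\sqrt{\pi_i}$. □

**LEMMA 2.** *Let $\mathbf v_1,\dots,\mathbf v_m$ be unit eigenvectors of $\mathbf S$ with distinct eigenvalues $\lambda_1,\dots,\lambda_m$, and let $\mathbf y=\sum y_k\mathbf v_k$. There are finitely many responses $\mathbf y^{(h)}$, each a combination of at most $a+1$ of the $\mathbf v_k$, such that for every $k$*

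$$
y_k^2=\sum_h\big(\mathbf v_k'\mathbf y^{(h)}\big)^2,\qquad
(\mathbf v_k'\hat{\mathbf y}_a)^2=\sum_h\big(\mathbf v_k'\hat{\mathbf y}_a^{(h)}\big)^2 .
$$

PROOF. Let $R$ be a residual polynomial for $\mathbf y$. The vector $(y_k^2)$ belongs to the polytope

$$
\Big\{\mathbf w\ge0:\ \sum_kw_k=\|\mathbf y\|^2,\quad \sum_kw_k\lambda_k^jR(\lambda_k)=0\ \ (j=1,\dots,a)\Big\}.
$$

There are $a+1$ equality constraints, so each vertex has at most $a+1$ nonzero entries. Write $(y_k^2)$ as a convex combination $\sum_hc_h\mathbf w^{(h)}$ of vertices, and let $\mathbf y^{(h)}=\sum_k(c_hw_k^{(h)})^{1/2}\mathbf v_k$. By (1), $R$ is also a residual polynomial for each $\mathbf y^{(h)}$. Thus, for all these responses, fitting multiplies the $k$th coordinate by the same number $1-R(\lambda_k)$. □

The last lemma concerns weights of the form

$$
f(\lambda)=\lambda^2\int_{[0,\infty)}e^{-\lambda t}\,dH(t),\qquad\lambda>0,\tag{4}
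$$

where $H$ is a nonnegative measure for which the integrals are finite. For such weights put

$$
G(s,\lambda)=\lambda\int_{[s,\infty)}e^{-\lambda(t-s)}\,dH(t).\tag{5}
$$

This function is left continuous in $s$, and $0\le G(s,\lambda)\le e^{\lambda s}g(\lambda)$.

**LEMMA 3.** *If $f$ has the form* (4), *then for every $\lambda>0$,*

$$
\inf L(\lambda,\mu_1,\dots,\mu_k)=\inf_{s>0}G(s,\lambda),
$$

*where the first infimum is over all $k\ge1$ and all distinct positive $\mu_1,\dots,\mu_k$ different from $\lambda$.*

PROOF. Denote the nodes by $\lambda_0=\lambda$ and $\lambda_j=\mu_j$. Partial fractions give

$$
\prod_{i=0}^k\frac{\lambda_i}{\lambda_i+u}=\sum_{i=0}^k\ell_i\frac{\lambda_i}{\lambda_i+u}.\tag{6}
$$

So $\sum\ell_i\lambda_ie^{-\lambda_it}$ is the density of a sum of independent exponential variables with rates $\lambda_0,\dots,\lambda_k$. Let $Z$ be the sum of those with rates $\mu_1,\dots,\mu_k$. The density equals $\mathrm E[\lambda e^{-\lambda(t-Z)}1\{Z\le t\}]$ at every $t\ge0$, because both expressions are continuous in $t$. Integrating against $H$ yields

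$$
L(\lambda,\mu_1,\dots,\mu_k)=\mathrm E\,G(Z,\lambda).
$$

Hence the first infimum is at least the second.

Now fix $0<\varepsilon<s$. For large $k$, take distinct $\mu_j$ in $[k/s,\,k/s+1]$. As $k\to\infty$, we have $\mathrm EZ\to s$ and $\operatorname{Var}Z\to0$, while $\mathrm Ee^{2\lambda Z}\le(1-2\lambda s/k)^{-k}$ stays bounded. By the Cauchy–Schwarz inequality, the contribution of the event $|Z-s|>\varepsilon$ to $\mathrm E\,G(Z,\lambda)$ tends to zero. Outside this event, $G(Z,\lambda)\le e^{2\lambda\varepsilon}G(s-\varepsilon,\lambda)$. The first infimum is therefore at most the last quantity, which tends to $G(s,\lambda)$ as $\varepsilon\downarrow0$. □

## 3. The main results.

We begin with a fixed design. Let $m$ be the number of distinct eigenvalues of $\mathbf S$. Since $\hat{\boldsymbol\beta}_a=\hat{\boldsymbol\beta}$ for $a\ge m$, only $a<m$ is of interest.

When $\mathbf M$ commutes with $\mathbf S$, fix any common orthonormal eigenbasis $\mathbf u_1,\dots,\mathbf u_r$ and write

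$$
\mathbf S\mathbf u_i=\lambda_i\mathbf u_i,\qquad \mathbf M\mathbf u_i=\lambda_ig_i\mathbf u_i .
$$

Let $\mathcal T_a$ consist of the sets $T$ of $a+1$ indices for which the $\lambda_i$, $i\in T$, are distinct. In sums over $T$, the $\ell_i$ are computed from these nodes.

**THEOREM 1.** *Let $1\le a<m$, and let $\mathbf M$ be symmetric and nonnegative definite.*

(i) *We have $\|\hat{\boldsymbol\beta}_a\|_{\mathbf M}\le\|\hat{\boldsymbol\beta}\|_{\mathbf M}$ for every $\mathbf y$ if and only if $\mathbf M\mathbf S=\mathbf S\mathbf M$ and*

$$
2\sum_{i\in T}\ell_ig_i\ \ge\ \max_{i\in T}g_i\qquad\text{for every }T\in\mathcal T_a.\tag{7}
$$

(ii) *If $\mathbf M$ is positive definite and commutes with $\mathbf S$, then*

$$
\sup_{\mathbf y\ne\mathbf 0}\frac{\|\hat{\boldsymbol\beta}_a\|_{\mathbf M}^2}{\|\hat{\boldsymbol\beta}\|_{\mathbf M}^2}
=1+\max_{T\in\mathcal T_a}\ \inf_{\tau>\max_Tg_i}
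\left(\frac{\big(\tau-2\sum_T\ell_ig_i\big)_+}{2\sum_T|\ell_i|\sqrt{g_i(\tau-g_i)}}\right)^{2}.\tag{8}
$$

PROOF. Put $\mathbf N=\mathbf X^{-1}\mathbf M\mathbf X^{-1}$. We first show that shrinkage forces commutation. In the situation of Lemma 1,

$$
\|\hat{\boldsymbol\beta}\|_{\mathbf M}^2-\|\hat{\boldsymbol\beta}_a\|_{\mathbf M}^2=2\mathbf y'\mathbf N\mathbf e-\mathbf e'\mathbf N\mathbf e\le2\rho\,\mathbf y'\mathbf N\mathbf z,
$$

so shrinkage requires $\mathbf y'\mathbf N\mathbf z\ge0$. As $y_0\to0$ with the other coordinates fixed,

$$
\mathbf y'\mathbf N\mathbf z=\frac{\ell_0}{y_0}\sum_{i=1}^ay_i\,\mathbf v_i'\mathbf N\mathbf v_0+O(1).
$$

Since $y_0$ can have either sign, the sum must vanish for all nonzero $y_1,\dots,y_a$. Hence $\mathbf v_1'\mathbf N\mathbf v_0=0$. Because $a<m$, any two unit eigenvectors with different eigenvalues can serve as $\mathbf v_0$ and $\mathbf v_1$. Thus $\mathbf N$ preserves the eigenspaces of $\mathbf S$, and so does $\mathbf M$.

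From now on let $\mathbf M$ commute with $\mathbf S$, so that $\mathbf N\mathbf u_i=g_i\mathbf u_i$. Fix $\delta\ge0$. We claim that

$$
(1+\delta)\|\hat{\boldsymbol\beta}\|_{\mathbf M}^2-\|\hat{\boldsymbol\beta}_a\|_{\mathbf M}^2\ge0\tag{9}
$$

holds for every $\mathbf y$ if and only if

$$
\sum_{i\in T}g_i\big(2\ell_i-\pi_i+\delta\ell_i^2/\pi_i\big)\ge0\tag{10}
$$

holds for every $T\in\mathcal T_a$ and every positive probability vector $\boldsymbol\pi$ on $T$.

If $\mathbf y=\sum_Ty_i\mathbf u_i$ with all $y_i\neq0$, then by (3) the left side of (9) is $\rho$ times the left side of (10). This proves that (10) is necessary.

Conversely, write an arbitrary response as $\sum_{k=1}^my_k\mathbf v_k$, with one unit vector $\mathbf v_k$ from each eigenspace. The left side of (9) is

$$
\sum_k\bar g_k\big\{(1+\delta)y_k^2-(\mathbf v_k'\hat{\mathbf y}_a)^2\big\},\qquad \bar g_k=\mathbf v_k'\mathbf N\mathbf v_k .
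$$

Each $\bar g_k$ is a convex combination of the $g_i$ belonging to the $k$th eigenspace. By linearity, (10) also holds with the $\bar g_k$ in place of the $g_i$. So Lemma 1 gives (9) for responses involving exactly $a+1$ of the $\mathbf v_k$. Responses involving fewer have $\hat{\mathbf y}_a=\mathbf y$, and Lemma 2 extends (9) to the rest. This proves the claim.

For $\delta=0$, condition (10) for all $\boldsymbol\pi$ is (7), which proves (i).

For (ii), let $\delta>0$ and fix $T$. For any $\tau>\max_Tg_i$,

$$
\begin{aligned}
\sum_Tg_i\big(\pi_i-\delta\ell_i^2/\pi_i\big)
&=\tau-\sum_T\big\{(\tau-g_i)\pi_i+\delta g_i\ell_i^2/\pi_i\big\}\\
&\le\tau-2\sqrt\delta\sum_T|\ell_i|\sqrt{g_i(\tau-g_i)} .
\end{aligned}
$$

Equality holds when $\pi_i=|\ell_i|\{\delta g_i/(\tau-g_i)\}^{1/2}$. The sum of these numbers decreases continuously from $\infty$ to $0$ as $\tau$ increases, so it equals one for some $\tau$. Consequently, (10) holds for all $\boldsymbol\pi$ if and only if the last upper bound is at most $2\sum_T\ell_ig_i$ for some $\tau$. The infimum of the positive $\delta$ for which (9) always holds is therefore the second term on the right of (8). The supremum in (8) is at least one, as is seen by taking $\mathbf y$ to be an eigenvector, and (ii) follows. □

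We next ask for weights that work for all designs. The second part of the theorem treats designs with eigenvalues in a given bounded interval, whose upper endpoint can be taken to be one by rescaling.

**THEOREM 2.** *Let $f:(0,\infty)\to[0,\infty)$ be any function.*

(i) *We have $\|\hat{\boldsymbol\beta}_a\|_f\le\|\hat{\boldsymbol\beta}\|_f$ for all $\mathbf X$, $\mathbf y$ and $a$, in all dimensions, if and only if $f$ has the form* (4) *and*

$$
2G(s,\lambda)\ge g(\lambda)\qquad\text{for all }s,\lambda>0.\tag{11}
$$

(ii) *Let $0\le b<1$. The same inequality between norms holds for all $\mathbf y$, all $a$ and all designs for which the eigenvalues of $\mathbf S$ lie in $(b,1)$ if and only if there are $h_0,h_1,\ldots\ge0$ such that, for $b<\lambda<1$ and $s=1,2,\dots$,*

$$
f(\lambda)=\lambda^2\sum_{n\ge0}h_n(1-\lambda)^n,\qquad
2\sum_{n\ge0}h_{n+s}(1-\lambda)^n\ge\sum_{n\ge0}h_n(1-\lambda)^n .
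$$

PROOF. Let $J$ be $(0,\infty)$ in (i) and $(b,1)$ in (ii). By Theorem 1, shrinkage for all designs with eigenvalues in $J$ is equivalent to

$$
2L(\lambda,\mu_1,\dots,\mu_k)\ge g(\lambda)\quad\text{for all }k\ge1\text{ and all distinct }\lambda,\mu_1,\dots,\mu_k\in J.\tag{12}
$$

Put $\varphi(\lambda)=f(\lambda)/\lambda^2$. In terms of divided differences, (2) reads

$$
L(\lambda_0,\dots,\lambda_k)=(-1)^k\lambda_0\cdots\lambda_k\,\varphi[\lambda_0,\dots,\lambda_k].
$$

So (12) and $f\ge0$ imply $(-1)^k\varphi[\lambda_0,\dots,\lambda_k]\ge0$ on $J$ for every $k\ge0$. In particular $\varphi$ is convex, hence continuous.

We now use two theorems of Bernstein [Widder (1941), Chapter IV]. A continuous function whose differences of all orders alternate in this way on $(0,\infty)$ is the Laplace transform of a nonnegative measure on $[0,\infty)$. If they alternate on $(b,1)$, the function is given there by a power series in $1-\lambda$ with nonnegative coefficients. Thus the stated representations of $f$ are necessary. Given (4), Lemma 3 shows that (12) is equivalent to (11), and (i) is proved.

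For (ii), assume the series representation and let $G^*(s,\lambda)=\lambda\sum_nh_{n+s}(1-\lambda)^n$. Substituting $u=1/w-1$ in (6) turns each factor into $\lambda_iw/\{1-(1-\lambda_i)w\}$. This is the generating function of a geometric variable on $\{1,2,\dots\}$ with success probability $\lambda_i$. So $\sum_i\ell_i\lambda_i(1-\lambda_i)^n$ is the probability that the sum of $k+1$ such independent variables equals $n+1$. Multiplying by $h_n$ and summing gives

$$
L(\lambda,\mu_1,\dots,\mu_k)=\mathrm E\,G^*(Z,\lambda),
$$

where $Z$ is the sum of the variables with success probabilities $\mu_1,\dots,\mu_k$. Hence $2G^*\ge g$ implies (12).

Conversely, fix $k$ and let all $\mu_j\uparrow1$. Then $\Pr(Z=k)\to1$ and $\mathrm E(1-\lambda)^{-Z}\to(1-\lambda)^{-k}$. Since $0\le G^*(s,\lambda)\le(1-\lambda)^{-s}g(\lambda)$, we get $\mathrm E\,G^*(Z,\lambda)\to G^*(k,\lambda)$. So (12) implies $2G^*(k,\lambda)\ge g(\lambda)$. □

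Goutis's theorem is the case $dH=t\,dt$, for which $f=1$, $g(\lambda)=1/\lambda$ and $G(s,\lambda)=s+1/\lambda$. We turn to the extension of de Jong's theorem.

**THEOREM 3.** *Let $f:(0,\infty)\to[0,\infty)$, and suppose that $g(\lambda)=f(\lambda)/\lambda$ either is monotone or tends to zero at infinity. Let $g_\infty\in[0,\infty]$ be its limit at infinity. Then $\|\hat{\boldsymbol\beta}_a\|_f\le\|\hat{\boldsymbol\beta}_{a+1}\|_f$ for all $\mathbf X$, $\mathbf y$ and $a$, in all dimensions, if and only if $f$ has the form* (4) *and*

$$
2G(s,\lambda)\ge g(\lambda)+|g(\lambda)-g_\infty|\qquad\text{for all }s,\lambda>0.\tag{13}
$$

*When $g_\infty=0$, this condition is $G(s,\lambda)\ge g(\lambda)$.*

PROOF. Monotonicity implies shrinkage, and hence (4) by Theorem 2. We may therefore assume (4) in both directions. By Lemma 3, (13) is then equivalent to

$$
2L(\lambda_0,\dots,\lambda_a)\ge g(\lambda_0)+|g(\lambda_0)-g_\infty|=\max\{g_\infty,\ 2g(\lambda_0)-g_\infty\}\tag{14}
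$$

for all $a\ge1$ and all distinct positive nodes.

*Necessity.* Fix the nodes, and abbreviate $L=L(\lambda_0,\dots,\lambda_a)$ and $g_i=g(\lambda_i)$. Add a node $\kappa\to\infty$. The weights (2) of the old nodes tend to $\ell_i$, and the weight of $\kappa$ tends to zero. By (12), $2L+o(1)\ge\{1-o(1)\}g(\kappa)$. Thus $g_\infty\le2L<\infty$.

For the other half of (14), let $\mathbf S=\operatorname{diag}(\lambda_0,\dots,\lambda_a)$ and take $\mathbf y$, $\mathbf e$, $\rho$ and $\boldsymbol\pi$ as in Lemma 1. The vectors $\mathbf S\mathbf y,\dots,\mathbf S^{a+1}\mathbf y$ are linearly independent. The component of the last one orthogonal to the others is therefore $c\,\mathbf e$ for some $c\ne0$.

Fix $\eta>0$, and enlarge the problem to

$$
\tilde{\mathbf S}=\operatorname{diag}(\mathbf S,\kappa),\qquad\tilde{\mathbf y}=(\mathbf y,\ c\eta\kappa^{-a-1}).
$$

As $\kappa\to\infty$, we have $\tilde{\mathbf S}^j\tilde{\mathbf y}\to(\mathbf S^j\mathbf y,0)$ for $0\le j\le a$, and $\tilde{\mathbf S}^{a+1}\tilde{\mathbf y}\to(\mathbf S^{a+1}\mathbf y,c\eta)$. The limits for $1\le j\le a+1$ are linearly independent, so the projections converge. In the limit, the orthogonal direction added at step $a+1$ is $(\mathbf e,\eta)$. Since $\mathbf y'\mathbf e=\|\mathbf e\|^2=\rho$, the fitted vectors at steps $a$ and $a+1$ tend to

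$$
(\hat{\mathbf y}_a,0)\qquad\text{and}\qquad(\hat{\mathbf y}_a+\varepsilon\mathbf e,\ \varepsilon\eta),\qquad\varepsilon=\frac{\rho}{\rho+\eta^2}.
$$

Using $\varepsilon^2\eta^2=\varepsilon(1-\varepsilon)\rho$, we obtain from monotonicity that

$$
2\varepsilon\sum g_ie_i(y_i-e_i)+\varepsilon^2\sum g_ie_i^2+\varepsilon(1-\varepsilon)\rho\,g_\infty\ge0 .
$$

Divide by $\varepsilon\rho$, let $\eta\to\infty$ and apply (3). The result is $2L-2\sum\pi_ig_i+g_\infty\ge0$. Letting $\pi_0\to1$ completes the proof of (14).

*Sufficiency.* Assume (14), which forces $g_\infty<\infty$. If $g_\infty=0$, then (14) with two nodes gives

$$
g(\lambda)\le L(\lambda,\mu)=g(\lambda)-\lambda\,\frac{g(\mu)-g(\lambda)}{\mu-\lambda},
$$

so $g$ is nonincreasing. Thus $g$ is monotone in all cases.

Fix the data. Let $\nu$ be the measure that gives each eigenvalue of $\mathbf S$ the squared length of the component of $\mathbf y$ in its eigenspace. Let $x_1<\dots<x_d$ be its support. We may assume $a<d$, since otherwise the two estimates coincide.

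By (1), the residual polynomials $R_a$ and $R_{a+1}$ are consecutive orthogonal polynomials for $\lambda\,d\nu(\lambda)$. They have degrees $a$ and $a+1$, and their zeros are positive, simple and strictly interlacing [Szegő (1975), Section 3.3]. This includes the case $a+1=d$, where the zeros of $R_{a+1}$ are the $x_k$ and the three-term recurrence still applies.

Let $\theta_1<\dots<\theta_{a+1}$ be the zeros of $R_{a+1}$, and put $D=R_a-R_{a+1}$. Then $D(0)=0$, and $D(\theta_j)=R_a(\theta_j)$ has sign $(-1)^{j-1}$. Therefore

$$
D(\lambda)=C\lambda Q(\lambda),\qquad Q(\lambda)=\prod_{j=1}^a\Big(1-\frac\lambda{\mu_j}\Big),\qquad C>0,\quad\theta_j<\mu_j<\theta_{j+1}.
$$

Also, by (1),

$$
\int DP\,d\nu=0\qquad\text{whenever }\deg P\le a\text{ and }P(0)=0.\tag{15}
$$

Define one nonnegative measure and two signed measures by

$$
d\sigma=DQ\,d\nu,\qquad d\omega_1=D(Q-R_a)\,d\nu,\qquad d\omega_2=DR_{a+1}\,d\nu .
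$$

Since $(1-R_{a+1})^2-(1-R_a)^2=D(2-R_a-R_{a+1})$, we have

$$
\|\hat{\boldsymbol\beta}_{a+1}\|_f^2-\|\hat{\boldsymbol\beta}_a\|_f^2
=2\int gD\,d\nu-\int g\,d\sigma+\int g\,d(\omega_1-\omega_2).\tag{16}
$$

To evaluate the first integral, let $P$ be the polynomial of degree at most $a$ with $P(0)=0$ and $P(\mu_j)=g(\mu_j)$ for all $j$. For $\lambda$ different from the $\mu_j$, the polynomial $P+\{g(\lambda)-P(\lambda)\}Q/Q(\lambda)$ interpolates $g$ at $\lambda,\mu_1,\dots,\mu_a$. Evaluating it at zero shows that

$$
g(\lambda)-P(\lambda)=Q(\lambda)L(\lambda,\mu_1,\dots,\mu_a).
$$

At the $\mu_j$, the function $g-P$ vanishes and $\sigma$ has no mass. Hence (15) gives

$$
\int gD\,d\nu=\int L(\lambda,\mu_1,\dots,\mu_a)\,d\sigma(\lambda).\tag{17}
$$

For the last integral in (16), put $W_i(x)=\omega_i((0,x])$. We claim that

$$
W_i(x)\ge0\ \text{ for all }x,\qquad W_i(x_d)=0\qquad(i=1,2).\tag{18}
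$$

Expand $(Q-R_a)/D$ and $Q/R_{a+1}$ in partial fractions. The first has no pole at zero, because $Q(0)=R_a(0)$. Using $R_a(\mu_j)=R_{a+1}(\mu_j)$, we get

$$
D(Q-R_a)=\sum_{j=1}^a\frac{R_{a+1}(\mu_j)}{D'(\mu_j)}\cdot\frac{D^2}{\mu_j-\lambda},\qquad
DR_{a+1}=\sum_{j=1}^{a+1}\frac{-C\,Q(\theta_j)}{R_{a+1}'(\theta_j)}\cdot\frac{\lambda R_{a+1}^2}{\theta_j-\lambda}.
$$

The numbers $R_{a+1}(\mu_j)$, $D'(\mu_j)$, $-Q(\theta_j)$ and $R_{a+1}'(\theta_j)$ all have sign $(-1)^j$, so all the coefficients are positive. The polynomial $D^2/(\mu_j-\lambda)$ has $\nu$-integral zero by (15), and $\lambda R_{a+1}^2/(\theta_j-\lambda)$ has $\nu$-integral zero by (1). Each of these polynomials is nonnegative on $(0,\infty)$ up to one point and nonpositive beyond it. Its integral over any interval $(0,x]$ is therefore nonnegative, which proves (18).

Now $d\omega_1+d\omega_2=d\sigma-D^2d\nu$. Together with (18), this gives

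$$
|W_1(x)-W_2(x)|\le W_1(x)+W_2(x)\le\sigma((0,x]).
$$

Summing by parts, and using the monotonicity of $g$ in the last line,

$$
\begin{aligned}
\int g\,d(\omega_1-\omega_2)&=\sum_{k<d}\{W_1(x_k)-W_2(x_k)\}\{g(x_k)-g(x_{k+1})\}\\
&\ge-\sum_{k<d}\sigma((0,x_k])\,|g(x_k)-g(x_{k+1})|\\
&=-\int|g-g(x_d)|\,d\sigma\ \ge\ -\int|g-g_\infty|\,d\sigma .
\end{aligned}
$$

Inserting this and (17) into (16) yields

$$
\|\hat{\boldsymbol\beta}_{a+1}\|_f^2-\|\hat{\boldsymbol\beta}_a\|_f^2
\ge\int\big\{2L(\lambda,\mu_1,\dots,\mu_a)-g(\lambda)-|g(\lambda)-g_\infty|\big\}\,d\sigma(\lambda),
$$

and the integrand is nonnegative by (14). □

**COROLLARY 1.** *If $f(\lambda)/\lambda$ is completely monotone, then $\|\hat{\boldsymbol\beta}_1\|_f\le\|\hat{\boldsymbol\beta}_2\|_f\le\dots\le\|\hat{\boldsymbol\beta}\|_f$ for all data. This covers $f(\lambda)=\lambda^\gamma$ for every real $\gamma\le1$. For each $\gamma>1$, there are designs with condition number arbitrarily close to one for which $\|\hat{\boldsymbol\beta}_a\|_f>\|\hat{\boldsymbol\beta}\|_f$ for some $a$ and $\mathbf y$.*

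PROOF. A completely monotone $g$ is the Laplace transform of a nonnegative measure. If $h$ is the distribution function of that measure, then (4) holds with $dH=h(t)\,dt$. Since $h$ is nondecreasing,

$$
G(s,\lambda)=\lambda\int_0^\infty e^{-\lambda t}h(s+t)\,dt\ge g(\lambda).
$$

As $g$ is nonincreasing and $0\le g_\infty\le g$, Theorem 3 applies.

Let $g(\lambda)=\lambda^{\gamma-1}$ with $\gamma>1$, and let $a+1$ distinct nodes tend to one. The interpolating polynomial tends to the Taylor polynomial of $g$ at one, so

$$
L\to\sum_{k=0}^a(-1)^k\binom{\gamma-1}{k}=\prod_{k=1}^a\Big(1-\frac{\gamma-1}k\Big).
$$

This limit is below $1/2$ for $a=1$ if $\gamma\ge2$, and for large $a$ if $1<\gamma<2$. The values of $g$ at the nodes tend to one, so (7) fails. □

## 4. Discussion.

One family of weights separates shrinkage, monotonicity and complete monotonicity. For $c\ge0$, let

$$
f_c(\lambda)=\lambda^2\Big(\frac1{e^\lambda-1}+c\,e^{-\lambda}\Big).
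$$

Here $H$ has a unit mass at each positive integer and an additional mass $c$ at one. We have $g_\infty=0$ and $\inf_sG(s,\lambda)=\lambda/(e^\lambda-1)$, whatever the value of $c$. Condition (11) becomes $c\le1/(1-e^{-\lambda})$ for all $\lambda$, so the estimates always shrink in this norm exactly when $c\le1$. By Theorem 3, their lengths are always nondecreasing only when $c=0$. Thus for $0<c\le1$ the conclusion of Goutis holds and that of de Jong fails. For $c=0$ both hold, although $g$ is not completely monotone, since the measure $H$ in (4) is unique and has no density.

The necessary conditions rule out several natural measures of size. By (4), a weight that works for all designs is real analytic, so no nontrivial weight that discards the eigenvalues above or below a threshold can work. The weight $\lambda^2/(\lambda+k)^2$, $k>0$, which measures length after applying a ridge filter, also fails. In that case $dH=te^{-kt}dt$, and $G(s,\lambda)\to0$ as $s\to\infty$.

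There is also a consequence for prediction. Suppose that the design has full column rank and that future predictors have second moment matrix $\boldsymbol\Sigma$. The mean square of the predicted values is then $\|\hat{\boldsymbol\beta}_a\|^2_{\boldsymbol\Sigma}$. Unless $\boldsymbol\Sigma$ commutes with $\mathbf X'\mathbf X$, Theorem 1 shows that at every step $a<m$ some response makes this quantity larger than it is for least squares.

The restriction to quadratic norms excludes no weighted $q$-norm of the canonical coordinates that would have worked. Consider $\sum w_i|\beta_i|^q$ with $w_i>0$ and $1\le q<\infty$, and let $a<m$. Apply Lemma 1 to $a+1$ coordinate vectors with distinct eigenvalues. Since $\sum\ell_i\lambda_i=0$, some $\ell_j$ is negative.

For $q<2$, take $y_j=\varepsilon$ and the other $a$ coordinates equal to one. As $\varepsilon\downarrow0$, fitting multiplies coordinate $j$ by a factor tending to $1+1/|\ell_j|$ and moves the others by $O(\varepsilon^2)$. The sum therefore increases by an amount of order $\varepsilon^q$. For $q>2$, take $y_j=1$ and the other $a$ coordinates equal to $\varepsilon$. Coordinate $j$ grows by $\rho|\ell_j|$, which is of order $\varepsilon^2$, while the others contribute $O(\varepsilon^q)$. Shrinkage thus fails for every $q\neq2$.

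Theorems 1 and 2 settle the question of shrinkage for quadratic norms. The classification for monotonicity is not complete, because Theorem 3 leaves out weights for which $f(\lambda)/\lambda$ is not monotone and does not tend to zero. Conditions (4) and (11) remain necessary for these, but we have no exact criterion. Finally, all our statements compare lengths for given data, and they do not by themselves order the mean squared errors of the estimators.
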